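# A Compactness Proof of the Linear Convergence of LBFGS-Type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Qian, Shi, Liu and Shi proved that a class of limited memory BFGS-type algorithms, including standard LBFGS, converges R-linearly under Wolfe-Powell line searches. They assume that the objective is twice continuously differentiable and uniformly convex on a convex level set, and that the starting matrices and their inverses are bounded. We give a short proof of this theorem under the same assumptions. Earlier proofs control the quasi-Newton matrices through traces and determinants, or through two norm recursions. Here no matrix estimate is computed: the update is continuous, scale invariant and preserves positive definiteness, so a bounded number of updates stays in a compact set of positive definite matrices.

**Keywords** unconstrained optimization, limited memory, BFGS algorithm, linear convergence, compactness

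**2010 Mathematics Subject Classification** 90C30, 65K05

## 0 Introduction

The problem studied here is

$$\min_{x\in R^n} f(x), \tag{1}$$

with $f$ twice continuously differentiable. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A quasi-Newton algorithm searches from $x_k$ along $d_k=-B_k^{-1}g_k$, where $B_k$ is symmetric positive definite. In the LBFGS algorithm of Nocedal [1], $B_k$ is rebuilt at each iteration from a starting matrix by at most $m$ BFGS updates.

Yuan [2] brought function values into the BFGS update by rescaling $y_k$. Qian, Shi, Liu and Shi [3] combined his scaling with a second one and obtained a one-parameter class of LBFGS-type algorithms. Their main result [3, Theorem 2.5] is the R-linear convergence of this class on uniformly convex problems, for starting matrices that are bounded together with their inverses.

The difficulty in such a theorem is to keep the eigenvalues of $B_k$ away from $0$ and $\infty$. Two methods are in use.

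Liu and Nocedal [4] bound the trace of $B_k$ from above. They then use this bound and the determinant formula for the update to bound $\det B_k$ from below, and deduce a bound on the angle between $d_k$ and $-g_k$. The proof in [3] follows this route and finishes with a lemma of Byrd, Nocedal and Yuan [5]. Li [6] has recently refined the trace-determinant method by restricting it to a subspace.

The second method, the simplest known to us, estimates norms directly; see Gower, Goldfarb and Richtárik [7, Lemma 1], Mannel, Aggrawal and Modersitzki [8, Lemma 4.1], and Mannel [9]. It has four steps:

1. Show that the update preserves positive definiteness.
2. Derive and solve a recursion for the norm of the matrix.
3. Derive the update formula for the inverse matrix.
4. Derive and solve a second recursion for the norm of the inverse.

In this paper we show that only the first step is needed. After normalization, the pairs used in the updates lie in a compact set, and both eigenvalue bounds follow at once from continuity. We know of no earlier proof along these lines, although the observation is elementary and may have been noticed before. The other ingredients are classical: the positive definiteness of the BFGS update [10, Chapter 6], the step length bound of Wolfe [11], and the gradient inequality of Polyak [12]. All three are proved below, and no lemma of [3] or [5] is used.

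## 1 Algorithms

In this section we recall the class of [3]. Let $\mathcal P$ be the set of symmetric positive definite $n\times n$ matrices, and let $\|\cdot\|$ be the Euclidean norm. For $B\in\mathcal P$ and $s^{\mathrm T}v>0$, the BFGS update is

$$U(B,s,v)=B-\frac{Bss^{\mathrm T}B}{s^{\mathrm T}Bs}+\frac{vv^{\mathrm T}}{s^{\mathrm T}v}. \tag{2}$$

The algorithms of [3] apply it with $s=s_k$ and $v=t_ky_k$, where

$$t_k=\frac{\gamma p_k+(1-\gamma)q_k}{s_k^{\mathrm T}y_k},\qquad 0\le\gamma\le1, \tag{3}$$

$$p_k=2[f_k-f_{k+1}+g_{k+1}^{\mathrm T}s_k],\qquad q_k=2[f_{k+1}-f_k-g_k^{\mathrm T}s_k].$$

Note that $p_k+q_k=2s_k^{\mathrm T}y_k$. Thus $\gamma=1/2$ gives $t_k=1$, which is standard LBFGS.

**Algorithm 1.1** ([3, Algorithm 2.1])

**Step 1** Fix $x_0\in R^n$, $B_0\in\mathcal P$, an integer $m\ge1$, $\gamma\in[0,1]$, $0<c_1<1/2$ and $c_1<c_2<1$. Put $k:=0$.

**Step 2** If $g_k=0$, stop.

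**Step 3** Put $d_k=-B_k^{-1}g_k$ and $x_{k+1}=x_k+\alpha_kd_k$, with any $\alpha_k>0$ for which

$$f_{k+1}\le f_k+c_1\alpha_kg_k^{\mathrm T}d_k, \tag{4}$$

$$g_{k+1}^{\mathrm T}d_k\ge c_2g_k^{\mathrm T}d_k. \tag{5}$$

**Step 4** Choose $B_k^{(0)}\in\mathcal P$. Starting from $B=B_k^{(0)}$, replace $B$ by $U(B,s_j,t_jy_j)$ for $j=\max\{0,k-m+1\},\dots,k$. Call the result $B_{k+1}$, put $k:=k+1$ and return to Step 2.

**Remarks** (1) The stopping tolerances of [3] are omitted, since they only end the sequence earlier. (2) A step length satisfying (4)-(5) exists whenever $f$ is continuously differentiable and bounded below and $g_k^{\mathrm T}d_k<0$ [10, Lemma 3.1]. The rate proved below holds for every such choice.

## 2 Convergence analysis

We work under the hypotheses of [3].

**Assumption 2.1**

(1) $f$ is twice continuously differentiable on $R^n$.

(2) The set $D=\{x: f(x)\le f(x_0)\}$ is convex.

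(3) There are constants $0<M_1\le M_2$ with $M_1\|z\|^2\le z^{\mathrm T}\nabla^2f(x)z\le M_2\|z\|^2$ for all $x\in D$ and $z\in R^n$.

For $x,z\in D$, Taylor's theorem and the mean value inequality give

$$f(z)-f(x)-\nabla f(x)^{\mathrm T}(z-x)\ge\tfrac12M_1\|z-x\|^2, \tag{6}$$

$$\|\nabla f(z)-\nabla f(x)\|\le M_2\|z-x\|. \tag{7}$$

By (6) with $x=x_0$, the closed set $D$ is bounded. Hence $f$ has a global minimizer $x^*\in D$, and we write $f^*=f(x^*)$. For $x\in D$,

$$\tfrac12M_1\|x-x^*\|^2\le f(x)-f^*\le\frac{\|\nabla f(x)\|^2}{2M_1}. \tag{8}$$

The left inequality is (6) based at $x^*$, and it shows that $x^*$ is unique. The right one is (6) with $z=x^*$, combined with $g^{\mathrm T}h-\frac12M_1\|h\|^2\le\|g\|^2/(2M_1)$ for $g=\nabla f(x)$ and $h=x-x^*$.

Given $\ell,L>0$, call a pair $(s,v)$ *$(\ell,L)$-admissible* if

$$s\ne0,\qquad s^{\mathrm T}v\ge\ell\|s\|^2,\qquad \|v\|\le L\|s\|.$$

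**Lemma 2.2** Let Assumption 2.1 hold, and let $x_k,x_{k+1}$ be distinct points of $D$. Then $t_k$ is well defined and $(s_k,t_ky_k)$ is $(M_1,2M_2)$-admissible.

**Proof** By (6), both $p_k$ and $q_k$ are at least $M_1\|s_k\|^2>0$. Therefore

$$M_1\|s_k\|^2\le\gamma p_k+(1-\gamma)q_k\le p_k+q_k=2s_k^{\mathrm T}y_k.$$

So $s_k^{\mathrm T}y_k>0$, $s_k^{\mathrm T}(t_ky_k)\ge M_1\|s_k\|^2$ and $0<t_k\le2$. By (7), $\|t_ky_k\|\le2M_2\|s_k\|$. ∎

The next lemma replaces all the matrix estimates of the earlier proofs.

**Lemma 2.3** Let $K_0\subset\mathcal P$ be nonempty and compact, let $\ell,L>0$, and let $m\ge1$. There are constants $0<a\le b$ such that every matrix obtained from a member of $K_0$ by at most $m$ updates (2) with $(\ell,L)$-admissible pairs is symmetric and has all its eigenvalues in $[a,b]$.

**Proof** Formula (2) is unchanged when $s$ and $v$ are both divided by $\|s\|$. We may therefore take all pairs from the compact set

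$$C=\{(s,v):\ \|s\|=1,\ s^{\mathrm T}v\ge\ell,\ \|v\|\le L\}.$$

On $\mathcal P\times C$ the denominators in (2) are positive, so $U$ is continuous. Its values lie in $\mathcal P$. Indeed, they are symmetric, and for $z\neq0$,

$$z^{\mathrm T}U(B,s,v)z=\Big[z^{\mathrm T}Bz-\frac{(s^{\mathrm T}Bz)^2}{s^{\mathrm T}Bs}\Big]+\frac{(v^{\mathrm T}z)^2}{s^{\mathrm T}v}.$$

By the Cauchy-Schwarz inequality, the bracket is positive unless $z$ is a multiple of $s$. In that case the bracket is zero and the last term is positive.

Continuous images of compact sets are compact. Hence, by induction, the sets

$$K_{i+1}=K_i\cup U(K_i\times C),\qquad i=0,\dots,m-1,$$

are compact subsets of $\mathcal P$, and $K_m$ contains every matrix in question. Take $a$ and $b$ to be the minimum and maximum of the positive continuous function $z^{\mathrm T}Bz$ over $B\in K_m$, $\|z\|=1$. ∎

We can now prove the main theorem of [3].

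**Theorem 2.4** Let Assumption 2.1 hold, let $B_0\in\mathcal P$ be arbitrary, and suppose that $\{\|B_k^{(0)}\|\}$ and $\{\|(B_k^{(0)})^{-1}\|\}$ are bounded. Then Algorithm 1.1 is well defined, and there is $r\in(0,1)$ such that every iterate satisfies

$$f_k-f^*\le r^k(f_0-f^*),\qquad \|x_k-x^*\|\le r^{k/2}\big[2(f_0-f^*)/M_1\big]^{1/2}. \tag{9}$$

In particular, the algorithm either stops at $x^*$ or converges to $x^*$ R-linearly.

**Proof** Choose $\beta\ge1$ so that $B_0$ and all $B_k^{(0)}$ lie in the compact set $K_0$ of symmetric matrices with eigenvalues in $[1/\beta,\beta]$. Let $a,b$ be given by Lemma 2.3 with $(\ell,L)=(M_1,2M_2)$.

By induction, $x_k\in D$ and the eigenvalues of $B_k$ lie in $[a,b]$. This is true for $k=0$. If it is true up to $k$ and $g_k\ne0$, then $g_k^{\mathrm T}d_k<0$, so $\alpha_k$ exists and (4) gives $f_{k+1}<f_k$. Thus $x_{k+1}\in D$ and $s_k\ne0$, and Lemmas 2.2 and 2.3 apply to $B_{k+1}$.

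Now $-g_k^{\mathrm T}d_k=d_k^{\mathrm T}B_kd_k=g_k^{\mathrm T}B_k^{-1}g_k$. From (5) and (7),

$$(1-c_2)\,a\|d_k\|^2\le-(1-c_2)\,g_k^{\mathrm T}d_k\le y_k^{\mathrm T}d_k\le M_2\alpha_k\|d_k\|^2,$$

so $\alpha_k\ge(1-c_2)a/M_2$. From (4) and (8),

$$f_k-f_{k+1}\ge\frac{c_1\alpha_k}{b}\|g_k\|^2\ge\eta\,(f_k-f^*),\qquad \eta=2c_1(1-c_2)\frac{aM_1}{bM_2}\in(0,1).$$

Hence $f_{k+1}-f^*\le r(f_k-f^*)$ with $r=1-\eta$, which gives the first inequality of (9). The second follows from (8), which also shows that $g_k=0$ only at $x^*$. ∎

The following remarks are not needed for the theorem.

**Remarks** (1) *The rate can be chosen independently of $n$.* Let $K_0$ be as in the last proof. Fix $z\in R^n$ and at most $m$ admissible pairs $(s_j,v_j)$. Let the columns of $Q$ be an orthonormal basis of the span of $z$ and the $s_j$. Then (2) gives

$$Q^{\mathrm T}U(B,s_j,v_j)Q=U(Q^{\mathrm T}BQ,\ Q^{\mathrm T}s_j,\ Q^{\mathrm T}v_j).$$

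The projected pairs are admissible with the same constants, and the projected starting matrix has its eigenvalues in $[1/\beta,\beta]$. The value at $z$ of the final quadratic form is therefore a value of the same kind in dimension at most $m+1$. So constants $a,b$ that serve in dimensions $1,\dots,m+1$ serve in all dimensions, and $r$ need depend only on $m,\beta,M_1,M_2,c_1,c_2$. A related subspace reduction, for scalar starting matrices, appears in [6].

(2) *Other scalings.* Suppose (3) is replaced by any rule with $0<t'\le t_k\le t''$ for fixed $t',t''$, such as the truncation used in the experiments of [3]. Since $s_k^{\mathrm T}y_k=(p_k+q_k)/2\ge M_1\|s_k\|^2$, the pairs are $(t'M_1,t''M_2)$-admissible, and Theorem 2.4 remains true.

(3) *Other updates.* Lemma 2.3 uses only continuity, scale invariance and preservation of positive definiteness. All three hold for the convex Broyden class

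$$U(B,s,v)+\phi\,(s^{\mathrm T}Bs)\,ww^{\mathrm T},\qquad w=\frac{v}{s^{\mathrm T}v}-\frac{Bs}{s^{\mathrm T}Bs},\qquad 0\le\phi\le1.$$

Replacing $C$ by $C\times[0,1]$ proves Theorem 2.4, under the same assumptions, for these updates as well. The parameter $\phi$ may vary from one update to the next, and $\phi=1$ gives limited memory DFP.

## 3 Conclusion

We have proved the convergence theorem of [3], with its hypotheses and conclusion unchanged, without traces, determinants, the inverse update formula, norm recursions or angle estimates. Limited memory enters at one point only: the number of updates is bounded, so compactness is retained. Like the theorem in [3], ours asserts that $r$ exists and gives no numerical value for it. When explicit eigenvalue bounds are wanted, they can be taken from [7, 8] and inserted into the formula for $\eta$.
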